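# Optimal Self-Imitation Learning via Rate-Constrained Lower Bound Q-learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Tang (2020) showed that $n$-step lower bound Q-learning can contract faster than the Bellman operator while keeping its fixed point below the optimal Q-function. We determine the best fixed point compatible with these two properties. For every rate $\rho\in[\gamma^n,1)$, we construct a $\rho$-contraction whose fixed point $Q_\rho$ never exceeds $Q^*$. This family dominates Tang's in both rate and fixed point. It is also optimal in every MDP and at every state-action pair: any update computed from multi-step TD errors that contracts at rate $\rho$ and never overestimates has a fixed point at most $Q_\rho$. Finally, we show that the basic form of the operator can be learned in stochastic environments without importance sampling, from a number of trajectories that is optimal up to a logarithm.

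## 1 Introduction

Uncorrected $n$-step returns are widely used in off-policy reinforcement learning. They contract at rate $\gamma^n$ instead of $\gamma$, but their fixed point inherits the mistakes of the behavior policy [1]. Self-imitation learning (SIL) limits the damage by giving more weight to returns that exceed the current estimate [2, 3].

Tang [4] formalized this idea with an operator that mixes one-step, $n$-step and thresholded $n$-step updates. For suitable weights, the operator contracts faster than $\gamma$. It is also *safe*, meaning that its fixed point is at most $Q^*$.

Later work developed the two ends of this trade-off. Maximizing expected returns over horizons is safe, but has worst-case rate $\gamma$ [5]. Taking an upper expectile of the $n$-step return has rate $\gamma^n$, but can overestimate under stochastic dynamics [6]. These results leave open how close to $Q^*$ a safe operator can get at a given rate.

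**Main idea.** We treat the contraction rate as a constraint, and use the largest lower bound that satisfies it.

- **Rate-constrained SIL.** Section 3 defines the operator. Theorem 1 shows that it improves both the rate and the fixed point in [4, Theorem 2].
- **Optimal trade-off.** Theorem 2, our main result, shows that no safe TD rule with the same rate has a larger fixed point anywhere. Competing rules need not be linear or monotone.
- **Sample complexity.** Theorem 3 shows that, up to a logarithm, $(1-\rho)^{-1}\varepsilon^{-2}$ trajectories per state-action pair are necessary and sufficient for relative accuracy $\varepsilon$.

## 2 Background

Fix $\gamma\in(0,1)$ and $n\ge2$, and write $H=1/(1-\gamma)$. We consider finite MDPs with state-action space $\mathcal Z=\mathcal X\times\mathcal A$ and rewards $r(x,a)\in\mathbb R$. Let $\pi$ and $\mu$ be the target and behavior policies, and let $Q^*,V^*$ be the optimal value functions. Inequalities between functions are pointwise, and $\|\cdot\|$ is the maximum norm.

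A trajectory from $z=(x_0,a_0)$ draws $a_t\sim\mu(\cdot\mid x_t)$ for $t\ge1$. Its $k$-step return is

$$G_k(Q)=\sum_{t<k}\gamma^tr_t+\gamma^k\sum_a\pi(a\mid x_k)Q(x_k,a).$$

The uncorrected $k$-step operator is $\mathcal U_kQ(z)=\mathbb E_zG_k(Q)$. In terms of Bellman operators, $\mathcal U_k=(\mathcal T^\mu)^{k-1}\mathcal T^\pi$.

### 2.1 Contraction rates and fixed points

The contraction rate of an operator is

$$\Gamma(\mathcal T)=\sup_{Q\ne Q'}\frac{\|\mathcal TQ-\mathcal TQ'\|}{\|Q-Q'\|}.$$

We often use the *comparison principle*. If $\mathcal T$ is a monotone contraction and $\mathcal TW\le W$, then iterating $\mathcal T$ shows that its fixed point is at most $W$. The same holds with the inequalities reversed.

### 2.2 Generalized self-imitation learning

For $\alpha\in[0,1]$ and $\beta\in[0,1)$, the operator of [4] is

$$\mathcal T^{\alpha,\beta}Q=(1-\beta)\,\mathcal U_1Q+\alpha\beta\,\mathcal U_nQ+(1-\alpha)\beta\max\{Q,\mathcal U_nQ\}.\tag{1}$$

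Let $\eta=\frac{1-\beta}{1-\beta+\alpha\beta}$. Theorem 2 of [4] states that

$$\Gamma(\mathcal T^{\alpha,\beta})\le(1-\beta)\gamma+\alpha\beta\gamma^n+(1-\alpha)\beta,\tag{2}$$

and that the fixed point $\tilde Q^{\alpha,\beta}$ lies between the fixed point of $\eta\,\mathcal U_1+(1-\eta)\,\mathcal U_n$ and $Q^*$. The bound (2) is below $\gamma$ only if $\alpha>\frac{1-\gamma}{1-\gamma^n}$.

## 3 Rate-Constrained Self-Imitation Learning

### 3.1 Lower bounds from stopping times

We allow the bootstrapping time to depend on what is observed along the trajectory. Fix a finite alphabet $\mathcal O$. An *instance* consists of an MDP, policies $\pi,\mu$, and an observation map $o:\mathcal Z\to\mathcal O$. The *history* at time $k$ is

$$h_k=\big(o(x_1,a_1),\dots,o(x_k,a_k)\big).$$

A *stopping time* $\tau$ takes values in $\{1,\dots,n\}$, with the event $\{\tau=k\}$ determined by $h_k$. A *randomized* stopping time is drawn from this finite set independently of the trajectory.

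Two cases matter most. With *no observations*, $|\mathcal O|=1$ and stopping times are constants. This is the setting of (1). With *full observations*, $\mathcal O=\mathcal Z$ and $o$ is the identity.

The following standard optional stopping bound extends [4, Lemma 1].

**Lemma 1** (proof in Appendix A). *Every randomized stopping time satisfies $\mathbb E_zG_\tau(Q^*)\le Q^*(z)$.*

### 3.2 The rate-constrained operator

For $\rho\in[\gamma^n,1)$, define

$$\mathcal L_\rho Q(z)=\max\big\{\mathbb E_zG_\tau(Q):\ \tau\text{ a randomized stopping time},\ \mathbb E_z\gamma^\tau\le\rho\big\}.\tag{3}$$

This is a finite linear program, and $\tau=n$ is feasible. With no observations, it becomes $\mathcal L_\rho Q=\mathcal E_\rho(\mathcal U_1Q,\dots,\mathcal U_nQ)$, where

$$\mathcal E_\rho(y)=\max\Big\{\sum_kw_ky_k:\ w\ge0,\ \sum_kw_k=1,\ \sum_kw_k\gamma^k\le\rho\Big\}.\tag{4}$$

We will also need the dual of (3). Fix $z$, and consider the histories $h$ of positive probability with length $1\le|h|\le n$. Define

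$$g^Q(h)=\mathbb E_z[G_{|h|}(Q)\mid h],\qquad d(h)=\gamma^{|h|},\qquad S(g)=\max_\tau\mathbb E_z\,g(h_\tau),$$

where the maximum is over all stopping times. Linear programming duality gives

$$\mathcal L_\rho Q(z)=\min_{\lambda\ge0}\big\{\rho\lambda+S(g^Q-\lambda d)\big\},\tag{5}$$

and the minimum is attained.

## 4 Optimal Trade-offs with Lower Bound Q-learning

### 4.1 Operators built from TD errors

Let $p_z$ be the law of $h_n$. The conditional multi-step TD errors at $z$ are $\delta_z^Q(h)=g^Q(h)-Q(z)$.

A **TD rule** is an arbitrary real-valued function $\Phi(p,\delta)$. On each instance it defines the operator

$$\mathcal T_\Phi Q(z)=Q(z)+\Phi(p_z,\delta_z^Q).$$

The operator $\mathcal L_\rho$ comes from a TD rule. With no observations, a TD rule is any function of the $n$ expected errors $\delta_k=\mathcal U_kQ(z)-Q(z)$. Examples include all mixtures of $k$-step updates, the rule $\max_k\delta_k$, and (1), for which

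$$\Phi=(1-\beta)\delta_1+\alpha\beta\delta_n+(1-\alpha)\beta[\delta_n]_+.$$

A **law-based rule** instead adds to $Q(z)$ an arbitrary functional of the joint law of the sampled errors $(G_k(Q)-Q(z))_{k\le n}$. Examples include the version of (1) that thresholds each sampled trajectory, and the expectile update of [6].

A rule of either kind has *rate at most $\rho$* if $\Gamma\le\rho$ on every instance. It is *safe* if its fixed point is at most $Q^*$ on every instance.

### 4.2 Properties of the rate-constrained operator

**Theorem 1** (proof in Appendix A). *On every instance, the following hold for $\rho\in[\gamma^n,1)$.*

- ***Contraction rate.*** *The operator $\mathcal L_\rho$ is monotone, and $\Gamma(\mathcal L_\rho)\le\rho$.*
- ***Fixed point.*** *Its fixed point $Q_\rho$ is nondecreasing in $\rho$ and satisfies $Q_\rho\le Q^*$.*
- ***Comparison with generalized SIL.*** *Given $\alpha,\beta$, take $\rho=\eta\gamma+(1-\eta)\gamma^n$. Then*

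$$\Gamma(\mathcal T^{\alpha,\beta})=\rho+(1-\alpha)\beta(1-\rho),\qquad \tilde Q^{\alpha,\beta}\le Q_\rho\le Q^*.$$

Whenever the thresholded term in (1) is present, $\mathcal L_\rho$ therefore contracts strictly faster, and its fixed point is at least as close to $Q^*$. Its rate is below $\gamma$ as soon as $\alpha\beta>0$. The next theorem shows that no further improvement is possible.

**Theorem 2** (proof in Appendix B). *Consider any TD rule of rate at most $\rho<1$, and write $\tilde Q$ for its fixed point. Then $\rho\ge\gamma^n$, and the following hold.*

- ***Gains over $Q_\rho$ force overestimation.*** *For every instance $M$ there is an instance $M'$ such that*

$$\max_z\big(\tilde Q-Q^*\big)_{M'}(z)\ \ge\ \max_z\big(\tilde Q-Q_\rho\big)_M(z).$$

- ***Pointwise optimality.*** *If the rule is safe, then $\tilde Q(z)\le Q_\rho(z)$ on every instance and at every $z$.*

*The same conclusions hold for law-based rules, with $Q_\rho$ computed under full observations.*

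Thus $Q^*(z)-Q_\rho(z)$ is exactly the smallest gap to $Q^*$ that a safe TD rule of rate $\rho$ can achieve. We highlight two special cases.

- When $\rho=\gamma^n$, only $\tau=n$ is feasible. No safe rule with this rate improves on the uncorrected $n$-step fixed point anywhere.
- When $\rho\ge\gamma$, the constraint is vacuous. Contracting more slowly than the Bellman operator, as (1) does for small $\alpha$, brings no benefit.

Safety refers to all real rewards. For positively homogeneous rules, including every example above, it suffices to require it for rewards in $[0,1]$. Indeed, for $a>0$, the change $r\mapsto ar+b$ transforms both $\tilde Q$ and $Q^*$ by $Q\mapsto aQ+bH$. Appendix E extends Theorem 2 to greedy bootstrapping and to deterministic environments.

**The sign of the bias.** The bias of (1) is called positive in [4]. One might hope for a safe rule that is faster than $\gamma$ and always satisfies $\tilde Q\ge Q^\pi$. Theorem 2 excludes this and gives the exact shortfall.

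**Corollary 1** (proof in Appendix C). *Let $\rho=\eta\gamma+(1-\eta)\gamma^n$ with $\eta\in[0,1]$. Over safe TD rules of rate at most $\rho$, and instances with rewards in $[0,1]$,*

$$\min_\Phi\ \sup_M\ \max_z\,(Q^\pi-\tilde Q)(z)=\frac1{1-\gamma}-\frac1{1-\eta\gamma}.$$

**The size of the improvement.** A linear mixture already attains this worst-case value. On individual instances, however, the gain from $\mathcal L_\rho$ can be almost the whole value range when $n\ll H$.

**Proposition 1** (proof in Appendix C). *Let $n\ge3$ and $\rho=\gamma^{n-1}$. In each case below there is an instance with rewards in $\{0,1\}$ and a pair $z$ with $Q_\rho(z)=Q^*(z)=H$, for which the stated bound holds.*

1. *With no observations: $\tilde Q^{\alpha,\beta}(z)\le2n-1$ for all $\alpha,\beta$ and every horizon in (1).*
2. *With binary observations: every safe contractive TD rule that uses no observations has $\tilde Q(z)\le2n$, whatever its rate and horizon.*

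## 5 Learning from Sampled Trajectories

This section concerns the operator (4), which uses no observations. It is learned by averaging the returns first and applying $\mathcal E_\rho$ afterwards. No knowledge of $\mu$ is needed.

**Online updates.** Keep tables $Y_1,\dots,Y_n$ and set $Q=\mathcal E_\rho(Y_1,\dots,Y_n)$. Given the $j$-th fresh trajectory from $z$, update

$$Y_k(z)\leftarrow Y_k(z)+\tfrac1j\big(G_k(Q)-Y_k(z)\big),\qquad k=1,\dots,n.$$

**Batch updates.** Given $N$ independent $n$-step trajectories from each pair, replace $\mathcal U_k$ by its empirical average $\hat{\mathcal U}_k$. This gives a monotone $\rho$-contraction $\hat{\mathcal L}_\rho$. Let $\hat Q$ be its fixed point.

**Theorem 3** (proof in Appendix D). *Suppose rewards lie in $[0,1]$ and $\rho\in[\gamma^n,\gamma]$.*

- ***Convergence.*** *If every pair is updated infinitely often, the online estimate converges almost surely to $Q_\rho$.*
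- ***Upper bound.*** *For $\varepsilon,\zeta\in(0,1)$, we have $\|\hat Q-Q_\rho\|\le\varepsilon H$ with probability at least $1-\zeta$, provided*

$$N\ge\frac{6\log(2n|\mathcal Z|/\zeta)}{(1-\rho)\varepsilon^2}.$$

- ***Lower bound.*** *Let $\gamma\ge1/2$ and $\varepsilon\le1/40$. Suppose an arbitrary estimator $\check Q$ built from the batch satisfies $Q_\rho-\varepsilon H\le\check Q\le Q^*+\varepsilon H$ with probability at least $3/4$ on every instance. Then $N\ge\big(2200(1-\rho)\varepsilon^2\big)^{-1}$.*

The contraction rate therefore governs the number of trajectories as well as the number of iterations. At $\rho=\gamma$, the dependence on $H$ and $\varepsilon$ agrees with the classical generative-model rate [7].

## 6 Further Discussions on Related Work

**Nonlinear multi-step updates.** Greedy-step and highway operators [5, 8] select favorable horizons without importance sampling. Maximizing over horizons, which is (4) at $\rho=\gamma$, is due to [5]. Their rates below $\gamma$ require behavior that is optimal over a stretch of the trajectory. Long-horizon Q-learning [9] uses sampled hinge penalties and bounds their spurious activation. Ghanem and Ghogho [6] prove that the expectile operator is a $\gamma^n$-contraction, is safe under deterministic dynamics, and has bounded bias otherwise. These works analyze particular operators. To our knowledge, none identifies the best safe fixed point at a prescribed rate.

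**Corrected updates.** The trade-off between rate, bias and variance was introduced in [1], which also tunes a corrected linear operator to a target rate. Corrected methods such as Retrace [10] use action probabilities and the intermediate values $Q(x_t,a_t)$. They lie outside Theorem 2, as do the upper-bound penalties of [9]. A TD rule must work for every observation map, so it cannot distinguish the choices of $\mu$ from the randomness of the environment.

**Proof techniques.** Bellman operators defined by randomized stopping times appear in [11], and improving a behavior by interrupting it appears in [12]. The Lagrangian treatment of constrained stopping is classical [13]. Formula (5) is a Lipschitz envelope of the kind used in [14]. Our concentration argument absorbs variance into a quadratic function of the value, an idea we take from the quasi-optimism analysis of [15].

## 7 Conclusion

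For safe updates computed from multi-step TD errors, the trade-off between contraction rate and fixed point has an exact solution: maximize the stopped return subject to $\mathbb E\gamma^\tau\le\rho$. This operator dominates generalized SIL and is optimal at every state-action pair. Our results are tabular. Function approximation and the sample complexity under rich observations remain open.

## A Proofs of Lemma 1 and Theorem 1

**Lemma 1.** Let $X_k=\sum_{t<k}\gamma^tr_t+\gamma^kV^*(x_k)$. Given the trajectory through $(x_k,a_k)$, the mean of $X_{k+1}-X_k$ is $\gamma^k(Q^*(x_k,a_k)-V^*(x_k))\le0$. Hence $(X_k)_{k\ge1}$ is a supermartingale, with $\mathbb E_zX_1=Q^*(z)$. Since $G_k(Q^*)\le X_k$, bounded optional stopping proves the lemma. ∎

**Contraction rate and fixed point.** The feasible set in (3) does not depend on $Q$. For each feasible $\tau$, the map $Q\mapsto\mathbb E_zG_\tau(Q)$ is monotone with Lipschitz constant $\mathbb E_z\gamma^\tau\le\rho$. Both properties pass to the maximum. Lemma 1 gives $\mathcal L_\rho Q^*\le Q^*$, and the feasible set grows with $\rho$. The comparison principle gives both claims about $Q_\rho$.

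**Comparison with generalized SIL.** The triangle inequality gives (2). For a sufficiently large constant function $Q\equiv t$, we have $\mathcal U_nQ<Q$. The slope of $\mathcal T^{\alpha,\beta}Q$ in $t$ then equals the right side of (2), so (2) is an equality. With $c=(1-\alpha)\beta$, that right side is $(1-c)\rho+c$, as claimed.

Now put $q=\tilde Q^{\alpha,\beta}(z)$ and $y_k=\mathcal U_k\tilde Q^{\alpha,\beta}(z)$. Solving the fixed point equation of (1) gives

$$q=\begin{cases}\eta y_1+(1-\eta)y_n,&y_n\le q,\\(1-\beta)y_1+\beta y_n,&y_n>q.\end{cases}\tag{6}$$

Since $1-\beta\le\eta$, both mixtures are feasible in (3). Thus $\tilde Q^{\alpha,\beta}\le\mathcal L_\rho\tilde Q^{\alpha,\beta}$, and comparison gives $\tilde Q^{\alpha,\beta}\le Q_\rho$. ∎

## B Proof of Theorem 2

Fix an instance $M$. Until $\rho\ge\gamma^n$ is established in Step 1, let $z$ be any pair. Write $p=p_z$, and let $d$ and $S$ be as in Section 3.2. The functional $S$ is monotone and satisfies $S(g+c)=S(g)+c$ for constants $c$.

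**Restart instances.** Given a real function $u$ on histories, define an instance $R(u)$. Its states are the histories, together with an initial state $\varnothing$ for which $u(\varnothing)=0$. There are two actions.

- The action $\mathsf{restart}$ at state $h$ pays $u(h)$. It moves to a history of length one, drawn from the first marginal of $p$.
- The action $\mathsf{follow}$ at a history with $1\le|h|<n$ pays zero. It appends a letter drawn from $p(\cdot\mid h)$. At all other states it acts like $\mathsf{restart}$.

The target policy always restarts, and the behavior policy always follows. The observation is the last letter of the state, and is arbitrary at $\varnothing$.

Starting from $(h,\mathsf{restart})$, the states $x_1,\dots,x_n$ are the observed histories $h_1,\dots,h_n$, and $h_n$ has law $p$. Moreover,

$$G_k(Q)=u(h)+\gamma^kQ(h_k,\mathsf{restart}).\tag{7}$$

**Step 1: the rule has a Lipschitz root.** Set $F(q,g)=q+\Phi(p,g-q)$. In $R(0)$, take $Q(\varnothing,\cdot)=q$ and $Q(h,\cdot)=g(h)/d(h)$. By (7), $\mathcal T_\Phi Q(\varnothing,\mathsf{restart})=F(q,g)$. The rate assumption therefore implies

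$$|F(q,g)-F(q',g')|\le\rho\max\big\{|q-q'|,\ \|(g-g')/d\|\big\}.$$

In particular, $F(\cdot,g)$ is a contraction. So there is a unique number $f(g)$ with $\Phi(p,g-f(g))=0$. Substituting $q=f(g)$ and $q'=f(g')$, and using $\rho<1$, gives

$$|f(g)-f(g')|\le\rho\,\|(g-g')/d\|.\tag{8}$$

Uniqueness also gives $f(g+1)=f(g)+1$. By (8), $1\le\rho\gamma^{-n}$, which proves $\rho\ge\gamma^n$.

**Step 2: shifting the bootstrapped values.** Now choose $z$ to maximize $\tilde Q-Q_\rho$ in $M$, and call the maximum $e$. The fixed point equation at $z$ and the inequality $\tilde Q\le Q_\rho+e$ give

$$f(g^{\tilde Q})=\tilde Q(z),\qquad g^{\tilde Q}\le g^{Q_\rho}+ed.$$

By (5), there is $\lambda\ge0$ with $S(g^{Q_\rho}-\lambda d)=Q_\rho(z)-\rho\lambda$. Define

$$b=f(g^{\tilde Q}-\lambda d),\qquad\delta=g^{\tilde Q}-\lambda d-b.$$

Then $\Phi(p,\delta)=0$. By (8), $b\ge\tilde Q(z)-\rho\lambda$. Consequently,

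$$S(\delta-ed)\le S(g^{Q_\rho}-\lambda d)-b\le Q_\rho(z)-\tilde Q(z)=-e.\tag{9}$$

Take $M'=R(u)$ with $u=\delta/d$, and let $z'=(\varnothing,\mathsf{restart})$.

**Step 3: the rule assigns value zero to $z'$.** Consider the nonempty closed set of Q-functions on $M'$ with $Q(h,\mathsf{restart})=u(h)$ at every state $h$. For such a $Q$, equation (7) shows that the TD errors at every restart pair equal $\delta$. Since $\Phi(p,\delta)=0$, the contraction $\mathcal T_\Phi$ maps this set into itself. Its fixed point therefore lies in the set, and has value $u(\varnothing)=0$ at $z'$.

**Step 4: the optimal value of $z'$ is at most $-e$.** Let $q^*=Q^*(z')$ in $M'$. All restart actions have the same transition law, so $Q^*(h,\mathsf{restart})=u(h)+q^*$. Hence $V^*(h)=u(h)+q^*$ when $|h|=n$. For $1\le|h|<n$,

$$V^*(h)=\max\big\{u(h)+q^*,\ \gamma\,\mathbb E[V^*(h_{|h|+1})\mid h]\big\}.$$

After multiplication by $d(h)$, this is the backward recursion for optimal stopping with payoff $\delta+q^*d$. Since $q^*=\gamma\,\mathbb EV^*(h_1)$, we obtain $q^*=S(\delta+q^*d)$.

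If $q^*>-e$, then $d\le\gamma$ and (9) give

$$q^*\le S(\delta-ed)+\gamma(q^*+e)\le-e+\gamma(q^*+e)<q^*,$$

a contradiction. So the rule overestimates $Q^*(z')$ by at least $e$. This proves the first item. If the rule is safe, it follows that $e\le0$, which is the second.

**Law-based rules.** Let $\Psi$ be the functional defining the rule. Equip $M$ with full observations, and define $\Phi(p,\delta)$ as $\Psi$ applied to the law of $(\delta(h_1),\dots,\delta(h_n))$ under $p$. In $M$ and in every restart instance, $G_k(Q)$ is determined by the starting pair and $h_k$. The two rules thus define the same operator on these instances. The argument above uses no others. ∎

## C Proofs of Corollary 1 and Proposition 1

For nonnegative rewards, comparison gives $Q_\rho\ge0$.

We use *corridor instances*. They have an absorbing dead state with zero reward, and every other state is either a junction or a corridor state. At a live state, $\mathsf{go}$ pays 1 and moves onward, while $\mathsf{quit}$ pays 0 and moves to the dead state. The policy $\pi$ goes at junctions and quits in corridors, and $\mu$ does the opposite. Both quit at the dead state.

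The function $Q^*$, and hence $Q_\rho$, vanishes at the dead state and at all $\mathsf{quit}$ pairs. Thus a safe fixed point can contribute a positive bootstrapped value only at a junction.

**Corollary 1.** The mixture with weights $\eta$ and $1-\eta$ on horizons $1$ and $n$ is feasible, and $\mathcal U_nQ_\rho\ge r$. Hence $Q_\rho\ge r+\eta\gamma P^\pi Q_\rho$, where $P^\pi$ is the transition matrix on pairs. Iterating gives

$$Q^\pi-Q_\rho\le\sum_{t\ge0}\gamma^t(1-\eta^t)(P^\pi)^tr\le H-\frac1{1-\eta\gamma}.$$

For the converse, take a single junction at which $\mathsf{go}$ is a self-loop, and let $z$ be that pair. Then $Q^\pi(z)=H$. The behavior trajectory is deterministic, with $G_1(Q_\rho)=1+\gamma Q_\rho(z)$ and $G_k(Q_\rho)=1$ for $k\ge2$. The largest feasible probability of $\tau=1$ is $\eta$, so $Q_\rho(z)=1/(1-\eta\gamma)$. Theorem 2 completes the proof. ∎

**Proposition 1, part 1.** Place two junctions on a cycle, with travel times $n-1$ and $n$ between them. Both travel times are feasible horizons. Let $q$ be the smaller value of $Q_\rho$ at the two junction $\mathsf{go}$ pairs. For the corresponding travel time $\ell$, we have $q\ge(1-\gamma^\ell)H+\gamma^\ell q$. So both values equal $H$.

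Now use (1) with any horizon $m$. By (6), its fixed point is at most the larger of its one-step and $m$-step returns. At a junction with travel time $\ell\ne m$, neither return bootstraps at a junction, so the value is at most $\ell$. If $\ell=m$, the other junction has travel time $\ell'\ne m$, and the value is at most $\ell+\ell'=2n-1$.

**Proposition 1, part 2.** Take one junction, and let $z$ be its $\mathsf{go}$ pair. It enters one of two equally likely corridors, which return at times $n-1$ and $n$. The observation indicates whether the state is the junction. Stopping on return is feasible, so $Q_\rho(z)=H$ as in part 1.

Let $q$ be the fixed point value at $z$ of (4), for any rate and horizon. A behavior trajectory collects reward at most $n$. At each fixed time $k\ge1$, it is at the junction with probability at most $1/2$. Thus $q\le n+q/2$, so $q\le2n$. Theorem 2 extends this bound to every safe rule without observations. ∎

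## D Proof of Theorem 3

**Convergence.** By [16, Theorem 3], asynchronous stochastic approximation with these step sizes converges almost surely to the fixed point of its mean map under two conditions. The mean map must be a maximum-norm contraction, and the noise must be conditionally centered with conditional variance $O(1+\|Y\|^2)$.

Here the mean map is $Y\mapsto(\mathcal U_k\mathcal E_\rho(Y))_{k\le n}$. It is a $\gamma$-contraction because $\mathcal E_\rho$ is nonexpansive, and its fixed point is $(\mathcal U_kQ_\rho)_{k\le n}$. The noise conditions hold because trajectories are fresh and $|G_k(\mathcal E_\rho(Y))|\le H+\|Y\|$. Therefore $\mathcal E_\rho(Y)\to Q_\rho$.

**Upper bound.** Multiply rewards by $1-\gamma$, so that $Q_\rho\in[0,1]$ and the desired accuracy is $\varepsilon$. Set $\kappa=\varepsilon/2$ and $L=\log(2n|\mathcal Z|/\zeta)$, and define

$$\phi(t)=t(1-t),\qquad\psi_\pm(t)=t\pm\kappa\phi(t),\qquad W_\pm=\psi_\pm(Q_\rho)\pm\kappa.$$

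The maps $\psi_\pm:[0,1]\to[0,1]$ are increasing and $3/2$-Lipschitz. The map $\psi_+$ is concave, and $\psi_-$ is convex. The functions $W_\pm$ are deterministic and lie within $\varepsilon$ of $Q_\rho$. It suffices to show $W_-\le\hat Q\le W_+$.

Fix $z$ and $k$. Let $X=G_k(Q_\rho)$ have mean $m_k$ and variance $\sigma^2$. For some random $\bar r\in[0,1]$,

$$X=(1-\gamma^k)\bar r+\gamma^k\sum_a\pi(a\mid x_k)Q_\rho(x_k,a).$$

Since $\phi$ is concave and nonnegative on $[0,1]$, we have $\gamma^k\sum_a\pi(a\mid x_k)\phi(Q_\rho(x_k,a))\le\phi(X)$. So on every trajectory,

$$G_k(W_+)\le\psi_+(X)+\kappa\gamma^k,\qquad G_k(W_-)\ge\psi_-(X)-\kappa\gamma^k.\tag{10}$$

Also,

$$\mathbb E\psi_\pm(X)=\psi_\pm(m_k)\mp\kappa\sigma^2,\qquad\operatorname{Var}\psi_\pm(X)\le\tfrac94\sigma^2.\tag{11}$$

Apply Bernstein's inequality to the upward deviation of the empirical mean of $\psi_+(X)$, and to the downward deviation for $\psi_-(X)$. Each is, with probability at least $1-e^{-L}$, at most

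$$\sqrt{\frac{9\sigma^2L}{2N}}+\frac{2L}{3N}\le\kappa\sigma^2+\frac{3L}{2\kappa N}\le\kappa\sigma^2+\kappa(1-\rho).$$

The first inequality uses AM–GM and $\kappa\le1/2$. The second is the assumption on $N$.

The term $\kappa\sigma^2$ cancels against (11). By (10) and a union bound, with probability at least $1-\zeta$, all $z$ and $k$ satisfy

$$\begin{aligned}\hat{\mathcal U}_kW_+(z)&\le\psi_+(m_k)+\kappa(1-\rho+\gamma^k),\\ \hat{\mathcal U}_kW_-(z)&\ge\psi_-(m_k)-\kappa(1-\rho+\gamma^k).\end{aligned}$$

Average the first inequality with any feasible $w$ in (4). Since $\sum_kw_km_k\le Q_\rho(z)$, concavity and monotonicity of $\psi_+$ give $\hat{\mathcal L}_\rho W_+\le W_+$.

Average the second with a feasible $w$ for which $\sum_kw_km_k=Q_\rho(z)$. Convexity of $\psi_-$ gives $\hat{\mathcal L}_\rho W_-\ge W_-$. Comparison now yields $W_-\le\hat Q\le W_+$.

**Lower bound.** Let $k\le n$ be the least integer with $\gamma^k\le\rho$, and put $s=1-\gamma^k$. Since $\gamma^k>\gamma\rho\ge\rho^2$, we have $s\le2(1-\rho)$.

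Take a corridor instance with one junction, and let $z$ be its $\mathsf{go}$ pair. This action leads to the dead state with probability $\theta$. Otherwise it starts a path that returns to the junction at time $k$. The value $q_\theta=Q^*(z)$ solves

$$q_\theta=1+(1-\theta)\big(\gamma H-\gamma^kH+\gamma^kq_\theta\big),\qquad\text{so}\qquad q_\theta=H-\frac{\gamma H\theta}{s+(1-s)\theta}.$$

Horizon $k$ is feasible, so $Q_\rho(z)$ satisfies the first equation with $\ge$ in place of equality. Together with $Q_\rho\le Q^*$, this gives $Q_\rho(z)=q_\theta$.

Choose $\theta_0=s/4$ and $\theta_1=\theta_0+10\varepsilon s\le s/2$. On $[0,s/2]$, we have $|dq_\theta/d\theta|\ge4\gamma H/(9s)$. Hence $|q_{\theta_1}-q_{\theta_0}|\ge20\varepsilon H/9>2\varepsilon H$. The estimator's guarantee therefore forces the two data distributions to have total variation distance at least $1/2$.

Because $\mu$ quits at the junction, the data depend on $\theta$ only through the $N$ first transitions from $z$. Each has Kullback–Leibler divergence at most

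$$\frac{(\theta_1-\theta_0)^2}{\theta_0(1-\theta_0)}\le\frac{1600}{3}\varepsilon^2s\le\frac{3200}{3}\varepsilon^2(1-\rho).$$

Pinsker's inequality requires total divergence at least $1/2$. Thus $N\ge3/(6400(1-\rho)\varepsilon^2)$, which implies the claim. ∎

## E Additional theoretical results

**Proposition 2 (greedy bootstrapping).** *Replace $\sum_a\pi(a\mid x_k)Q(x_k,a)$ in $G_k$ by $\max_aQ(x_k,a)$. Then Theorem 1 still holds, and Theorem 2 holds for rules whose operators are monotone.*

*Proof.* Appendix A and Steps 1, 2 and 4 of Appendix B are unchanged. In Step 3, use the closed set of functions with $Q(h,\mathsf{restart})\ge u(h)$ for all $h$. For such a $Q$, let $Q'(h,a)=\min\{Q(h,a),u(h)\}$. Both the restart value and the greedy value of $Q'$ at $h$ equal $u(h)$. Monotonicity gives

$$\mathcal T_\Phi Q(h,\mathsf{restart})\ge\mathcal T_\Phi Q'(h,\mathsf{restart})=u(h).$$

The set is therefore invariant, and the fixed point is at least zero at $z'$. This is all the proof needs. ∎

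If safety is required only under deterministic dynamics, a rule may also select the best trajectory in hindsight.

**Proposition 3 (deterministic dynamics).** *Restrict all instances to deterministic transitions, allowing stochastic policies. For $\rho\in[\gamma^n,1)$, define*

$$\bar{\mathcal L}_\rho Q(z)=\mathcal E_\rho\big(\max G_1(Q),\dots,\max G_n(Q)\big),$$

*where the maxima are over trajectories of positive probability from $z$. This law-based rule is safe and has rate at most $\rho$. Its fixed point is pointwise largest among law-based rules with these two properties.*

*Proof.* Under deterministic transitions, the process $X_k$ of Appendix A is nonincreasing, and $X_1=Q^*(z)$. Safety and the rate bound follow as before.

For optimality, let the histories of depth $k$ be the action sequences $(a_1,\dots,a_{k-1})$ of positive probability. They determine $G_k$, and there is just one at depth one. Put $d(h)=\gamma^k$ at depth $k$. Then (5) holds for $\bar{\mathcal L}_\rho$ with $S(g)=\max_hg(h)$.

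In the restart instances, replace $\mathsf{follow}$ at each history of depth below $n$ by one zero-reward action for each child. Let $\mu$ choose these actions with the original probabilities, and let unused actions copy $\mathsf{restart}$. These instances are deterministic and satisfy (7). Their optimality recursion maximizes over children, so $q^*=S(\delta+q^*d)$ holds with the new $S$. Steps 1–4 of Appendix B now apply unchanged. ∎

With greedy bootstrapping, $\bar{\mathcal L}_\rho$ is the level-one expectile operator of [6] at $\rho=\gamma^n$. At $\rho=\gamma$, it is the deterministic greedy-step operator of [5] with a single behavior policy.
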